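\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,shuffle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Lie}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Span}{span}

\title{Minimal Log-PDE Systems for Rough Signature Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-PDE method of Lemercier, Lyons and Salvi approximates the signature kernel of two rough paths in $\R^d$ from their step-$n$ log-signatures. It solves a Goursat system with about $d^{n-1}$ unknown functions in each direction. We determine how many unknowns are needed. We construct a linear system that has the same output and fewer than $4d^{\lfloor n/2\rfloor}$ unknowns in each direction. For every individual log-signature, we show that the least possible number is its Hankel rank minus one, even among nonlinear systems. We prove that the worst case has order $d^{\lfloor n/2\rfloor}$, uniformly in $d$ and $n$, and we find its exact value for large $d$. A lower bound of the same order holds for every system with smooth coefficients that merely converges as fast as the step-$n$ method. Thus, for a given number of unknowns, the degree of the log-PDE method can be essentially doubled, and this is the limit.
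\end{abstract}

\section{Introduction}

Kernel methods for sequential data need an inner product between paths that is both expressive and computable. The signature kernel \cite{KO} pairs the full sequences of iterated integrals of two paths. For paths of bounded variation it solves a scalar Goursat problem \cite{SCFLY}, for which accurate solvers are available \cite{CPP}.

For rough paths \cite{Lyons}, increments no longer suffice. Lemercier, Lyons and Salvi \cite{LLS} replace each input by a piecewise log-linear path of degree $n$. The signatures of these paths solve
\begin{equation}\label{eq:dev}
\dot X_s=X_sx_s,\qquad \dot Y_t=Y_ty_t,\qquad X_0=Y_0=\one,
\end{equation}
where $x_s$ and $y_t$ are Lie polynomials of degree at most $n$. They show that $f=\ip{X_s}{Y_t}$ solves a closed linear system once it is accompanied by the functions $\ip{X_sw}{Y_t}$ and $\ip{X_s}{Y_tw}$, for all words $w$ with $0<|w|<n$ \cite[Thm.~5.3]{LLS}. On $p$-rough paths and $N$ intervals, with $n\ge\lfloor p\rfloor$, the error of this \emph{log-PDE method} is $O(N^{1-(n+1)/p})$ \cite[Thm.~4.4]{LLS}. In first-order form, with $f$ and $\partial_sf$ counted separately, the system propagates $1+d+\dots+d^{n-1}$ functions in each coordinate direction.

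In this article we ask how many of these functions are necessary. The first saving appears at $n=3$. Summing over repeated indices, put
\[
\varphi^k=\ip{Xe_k}{Y},\quad \chi^k=x^{ijk}\ip{Xe_ie_j}{Y},\quad
\psi^k=\ip{X}{Ye_k},\quad \omega^k=y^{ijk}\ip{X}{Ye_ie_j}.
\]
Then
\begin{align*}
\partial_s\partial_tf&=\ip xy f+(x^{ij}y^j+x^{ijk}y^{jk})\varphi^i+y^k\chi^k
 +(y^{ij}x^j+y^{ijk}x^{jk})\psi^i+x^k\omega^k,\\
\partial_t\varphi^k&=y^kf+y^{jk}\psi^j+\omega^k,\\
\partial_t\chi^k&=x^{ijk}\big(y^j\varphi^i+y^{ij}f+y^{lij}\psi^l\big),
\end{align*}
and symmetric equations hold for $\partial_s\psi^k$ and $\partial_s\omega^k$. The $d^2$ functions $\ip{Xe_ie_j}{Y}$ have been replaced by $d$ contractions. This is possible because they evolve only in $t$, while $x_s$ is frozen.

Theorem~\ref{thm:regular} extends this to every $n$, with
\[
\sigma_n:=\sum_{j=0}^{n-1}d^{\min(j,\,n-j)}<4d^{\lfloor n/2\rfloor}
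\]
unknowns in each direction. Theorem~\ref{thm:reduced} adapts the count to the data: where $x_s=x$, it uses $r(x)\le\sigma_n$ unknowns, $r(x)+1$ being the Hankel rank of $x$. Our main result, Theorem~\ref{thm:main}, says that no Goursat system, linear or not, can use fewer than $r(x)$, for any $x\neq0$. Theorem~\ref{thm:rank} shows that the largest value of $r(x)$ is always comparable to $\sigma_n$, and equals $\sigma_n$ or $\sigma_n-1$ for large $d$. Finally, Theorem~\ref{thm:approx} shows that little is gained by asking only for the same rate of convergence.

The system of \cite{LLS} has since been extended to expected signature kernels by Friz and Hager \cite{FH}, and rederived from a two-parameter rough equation by Cass, Crisan, Iannucci and Turner \cite{CCIT}. Both works keep the full tensor-valued unknowns. We know of no smaller system and of no earlier lower bound. The closest ideas come from realisation theory in one parameter. There the least dimension of a linear realisation is the Hankel rank \cite{Fliess74}, which for a homogeneous polynomial is a sum of flattening ranks \cite{Nisan}. The least dimension of a nonlinear realisation is the Lie rank \cite{Fliess83}, which can be smaller. Model reduction for the one-parameter signature equation is studied in \cite{BR}, and ranks of signature tensors in \cite{GS}. Our construction applies the Hankel reduction along each characteristic line. Our lower bounds apply Fliess's Lie rank argument to a growing number of Taylor coefficients of the solution, in the spirit of the counting of free functions in the formal theory of PDEs \cite{Seiler}.

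\subsection{Outline}
Section~\ref{sec:def} fixes the notation and the class of systems. Section~\ref{sec:reduced} constructs the reduced systems. Section~\ref{sec:main} gives the lower bound for exact systems and evaluates it. Section~\ref{sec:approx} treats approximate systems. Section~\ref{sec:ill} gives examples and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Main definitions}\label{sec:def}

Throughout, $V=\R^d$ with $d\ge2$. The basis vectors $e_1,\dots,e_d$ are called letters. Their products, the words, form an orthonormal basis of the tensor algebra $T(V)$, and $\one$ is the empty word. We write products by juxtaposition and put $a_+=a-\ip a\one\one$. The projection onto $T^m(V)=\bigoplus_{j\le m}V^{\otimes j}$ is $\pi_{\le m}$. The free Lie algebra is $\Lie\subset T(V)$, its part of degree $n$ is $\Lie_n$, and $\Lie^n=\Lie_1\oplus\dots\oplus\Lie_n$. Equation \eqref{eq:dev} is solved in the Banach algebra of tensor series with finite norm $\|a\|_1=\sum_j\|a^j\|$. The adjoints of multiplication are defined by
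\[
\ip{L_a^*x}{b}=\ip{x}{ab}=\ip{R_b^*x}{a}.
\]

\begin{definition}[Prefix rank]
For $x\in\Lie^n$ let
\[
P_-(x)=\Span\{\one,\ R_w^*x: w\text{ a non-empty word}\},\qquad P(x)=P_-(x)+\R x,
\]
and $P_+(x)=\{a_+:a\in P(x)\}$. The \emph{prefix rank} of $x$ is $r(x)=\dim P(x)-1$. We put $r_n=\max_{x\in\Lie_n}r(x)$.
\end{definition}

For $x\ne0$, both $P_+(x)$ and $P_-(x)$ have dimension $r(x)$, and $r(x)+1$ is the rank of the Hankel matrix $(\ip{x}{uv})_{u,v}$ indexed by all words. If moreover $x\in\Lie_n$, then
\begin{equation}\label{eq:flat}
r(x)=\sum_{j=0}^{n-1}\rank M_j(x),\qquad M_j(x)=\big(\ip x{uv}\big)_{|u|=j,\ |v|=n-j}.
\end{equation}

\subsection{Goursat systems}
A \emph{driver} of degree $n$ is a piecewise constant map $s\mapsto x_s\in\Lie^n$. It is described by a finite list of values and their durations. Two drivers divide a rectangle into cells and define $X,Y$ by \eqref{eq:dev}.

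\begin{definition}[Goursat system]\label{def:system}
A \emph{Goursat system} of degree $n$ assigns to every pair of drivers the problem
\begin{equation}\label{eq:system}
\begin{aligned}
\partial_t\varphi&=F_{x_s,y_t}(\varphi,\psi,z),&\varphi|_{t=0}&=\varphi^0_{x_s}(z),&\varphi(s,t)&\in\R^{\alpha(x_s)},\\
\partial_s\psi&=G_{x_s,y_t}(\varphi,\psi,z),&\psi|_{s=0}&=\psi^0_{y_t}(z),&\psi(s,t)&\in\R^{\beta(y_t)},
\end{aligned}
\end{equation}
with output $\tilde f=H_{x_s,y_t}(\varphi,\psi,z)$. Here $z=(s,t,\pi_{\le m_0}X_s,\pi_{\le m_0}Y_t)$ for some fixed $m_0$. For all $x,y\in\Lie^n$, the dimensions $\alpha(x),\beta(y)$ are finite and the maps $F_{x,y},G_{x,y},H_{x,y},\varphi^0_x,\psi^0_y$ are smooth. The problem is solved cell by cell, with $\varphi$ continuous in $t$ and $\psi$ continuous in $s$. At a vertex, the output is read from the cell below and to the left.

The \emph{size} of the system is $\sup_x\max\{\alpha(x),\beta(x)\}$. The system is \emph{exact} if, for any two lists of values and all small enough durations, $\tilde f(s,t)=\ip{X_s}{Y_t}$. It is \emph{regular} if $\alpha$ and $\beta$ are constant and all five maps are jointly smooth in $x$, $y$ and their other arguments.
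\end{definition}

This is a continuous and nonlinear form of Roesser's model \cite{Roesser}. The system of \cite{LLS} is linear, regular and exact; one places $\partial_sf$ in $\varphi$ and $f$ in $\psi$. A general system may depend discontinuously on $x$ and $y$, and may use the running truncated signatures free of charge.

\section{The reduced log-PDE system}\label{sec:reduced}

The two results of this section are proved in Appendix~\ref{app:reduced}.

\begin{theorem}\label{thm:reduced}
For two drivers, consider the linear forms
\[
\varphi_{s,t}(a)=\ip{X_sa}{Y_t}\ \text{ on }P_+(x_s),\qquad
\psi_{s,t}(b)=\ip{X_s}{Y_tb}\ \text{ on }P_-(y_t).
\]
They are the unique solution of the closed system
\begin{equation}\label{eq:reduced}
\begin{aligned}
\partial_t\varphi(a)&=\varphi\big((R^*_{y_t}a)_+\big)+\psi\big(R_a^*y_t\big),&\qquad\varphi_{s,0}(a)&=0,\\
\partial_s\psi(b)&=\varphi\big((R_b^*x_s)_+\big)+\psi\big(R^*_{x_s}b\big),&\psi_{0,t}(b)&=\ip b\one,
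\end{aligned}
\end{equation}
and $\psi_{s,t}(\one)=\ip{X_s}{Y_t}$. This is an exact Goursat system with $\alpha(x)=\beta(x)=r(x)$ for all $x\neq0$.
\end{theorem}

To write \eqref{eq:reduced} in coordinates one needs a basis of each prefix space. This can be avoided by using a fixed spanning family, made of the short words and the long prefixes:
\begin{equation}\label{eq:family}
w\quad(|w|\le\lfloor n/2\rfloor),\qquad\qquad R_w^*x\quad(|w|<\lceil n/2\rceil).
\end{equation}

\begin{theorem}\label{thm:regular}
Evaluating \eqref{eq:reduced} on the families \eqref{eq:family} gives a linear, regular and exact Goursat system of size $\sigma_n$, with coefficients that are affine in each of $x$ and $y$. It has a unique bounded solution, with output $\ip{X_s}{Y_t}$, for all bounded measurable $x,y:[0,T]\to\Lie^n$. Moreover $r(x)\le\sigma_n$ for all $x\in\Lie^n$.
\end{theorem}

\begin{remark}
The output is the same function as in \cite{LLS}, so the error bound proved there is unchanged. Smooth rough paths \cite{BFPP} are covered by the second sentence of the theorem. The proof does not use that $x$ and $y$ are Lie polynomials, only that they have no constant term. It therefore also reduces the truncated system for expected signature kernels in \cite{FH}.
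\end{remark}

\section{Main result}\label{sec:main}

The system of Theorem~\ref{thm:reduced} is minimal at every non-zero value of the driver. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Every exact Goursat system of degree $n$ satisfies
\[
\alpha(x)\ge r(x)\quad\text{and}\quad\beta(x)\ge r(x)\qquad\text{for all }x\in\Lie^n\setminus\{0\}.
\]
\end{theorem}

In particular, unknowns cannot be traded between the two directions, or between different values of the driver.

\begin{remark}
The one-parameter analogue is false. For $x=\mathrm{ad}_{e_1}^{\,n-1}e_2$ we have $r(x)=2n-1$. However, the coordinate $\ip{x}{S(y)_{0,t}}$ of the signature of a smooth path $y$ started at $0$ is a polynomial in $y^1_t$ and $\int_0^t(y^1)^j\,dy^2$, $0\le j<n$. So a nonlinear ODE with $n+1$ unknowns computes it. Passing from signatures to log-signatures is a saving of the same kind. Theorem~\ref{thm:main} shows that there is no such saving for the kernel.
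\end{remark}

It remains to evaluate $r_n$. A generic tensor of degree $n$ has flattenings of full rank. This does not settle the matter, since the dimension of $\Lie_n$ is only about $d^n/n$. The next theorem is proved in Appendix~\ref{app:rank}.

\begin{theorem}\label{thm:rank}
Let $n\ge2$ and $k=\lfloor n/2\rfloor$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that $r_n\ge\max\{c,\frac1{4n}\}\,d^k$ for all $d\ge2$.
\item[(ii)] Suppose that $d>k$ and that
\begin{equation}\label{eq:large}
(d-k)^{k+1}\ge d^k\ \text{ if $n$ is odd},\qquad \binom dk\ge d^k-(d-k)^k\ \text{ if $n$ is even},
\end{equation}
as is the case for all large $d$. Then
\[
\max_{x\in\Lie^n}r(x)=r_n=\begin{cases}\sigma_n-1&\text{if $n$ is even and $d$ is odd,}\\ \sigma_n&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thm:reduced}, \ref{thm:regular} and~\ref{thm:main}, this gives the following.

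\begin{corollary}\label{cor:exact}
The least size of an exact Goursat system of degree $n\ge2$ is $\max_{x\in\Lie^n}r(x)$. It lies between $c\,d^{\lfloor n/2\rfloor}$ and $4d^{\lfloor n/2\rfloor}$, and for large $d$ it is given by Theorem~\ref{thm:rank}(ii).
\end{corollary}

\section{The approximate case}\label{sec:approx}

On rough inputs the log-PDE method is only an approximation. One could therefore hope to discard further unknowns, at the price of an error no larger than the one already made.

Fix a Goursat system of any degree $n'$. Let $\mathbb X,\mathbb Y$ be geometric $p$-rough paths on $[0,1]$, with signatures $S(\mathbb X),S(\mathbb Y)$. On the $i$-th interval of the uniform partition into $N$ pieces put $x_s=N\pi_{\le n'}\log S(\mathbb X)_{(i-1)/N,\,i/N}$, and define $y_t$ likewise. The worst-case error is
\[
\mathcal E_N(\Lambda)=\sup_{\mathbb X,\mathbb Y}\ \max_{1\le i,j\le N}
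\Big|\tilde f\big(\tfrac iN,\tfrac jN\big)-\ip{S(\mathbb X)_{0,i/N}}{S(\mathbb Y)_{0,j/N}}\Big|,
\]
where the supremum is over paths whose $p$-variation is controlled by $(s,t)\mapsto\Lambda(t-s)$. The error is infinite if the solution blows up. For $n\ge\lfloor p\rfloor$, the system of Theorem~\ref{thm:regular} has $\mathcal E_N(\Lambda)=O(N^{1-(n+1)/p})$, by \cite[Thm.~4.4]{LLS} applied to stopped paths. The converse below is proved in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:approx}
Let $p\ge1$ and $n\ge2$. Suppose that a regular Goursat system, of any degree, satisfies
$\mathcal E_N(\Lambda)=o(\min\{1,N^{1-n/p}\})$ as $N\to\infty$, for every $\Lambda$. Then
\[
\min\{\alpha,\beta\}\ge\Big(1-\frac1d\Big)(r_n-1).
\]
\end{theorem}

\begin{corollary}\label{cor:approx}
Let $n\ge\max\{2,\lfloor p\rfloor\}$, and let error bounds be required for every $\Lambda$.
\begin{enumerate}
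\item[(i)] The least size of a regular system with error $O(N^{1-(n+1)/p})$ lies between $\frac c4d^{\lfloor n/2\rfloor}$ and $\sigma_n$. For fixed $n$ it is $(1-O(1/d))\,\sigma_n$.
\item[(ii)] If $d$ is large enough in terms of $n$, no regular system of size at most $\sigma_n$ has error $o(N^{1-(n+1)/p})$, however many levels of the log-signatures it reads.
\end{enumerate}
\end{corollary}

Part (i) follows from Theorems~\ref{thm:rank} and~\ref{thm:approx}, since $r_n\ge2$ and $n+1>p$. For part (ii), apply them with $n+1$ in place of $n$, and note that $\sigma_{n+1}/\sigma_n$ tends to $2$ or to $\infty$ as $d\to\infty$.

\section{Illustration}\label{sec:ill}

The table compares the numbers of unknowns in each direction. In every column, $\sigma_n$ is the exact minimum over all exact Goursat systems.
\begin{center}
\begin{tabular}{lrrrrr}
\toprule
$(d,n)$&$(2,4)$&$(10,3)$&$(10,4)$&$(10,5)$&$(10,7)$\\
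\midrule
system of \cite{LLS}&15&111&1\,111&11\,111&1\,111\,111\\
$\sigma_n$&9&21&121&221&2\,221\\
\bottomrule
\end{tabular}
\end{center}
The last four columns satisfy \eqref{eq:large}. The first is the largest case in the experiments of \cite{LLS}. There, take $x=\mathrm{ad}_{e_1}^3e_2+\mathrm{ad}_{e_2}^3e_1$. With the words of length two in lexicographic order,
\[
M_2(x)=\begin{pmatrix}0&1&-3&0\\3&0&0&-1\\-1&0&0&3\\0&-3&1&0\end{pmatrix}
\]
is invertible. This forces $M_1(x)$ and $M_3(x)$ to have rank two, so $r(x)=1+2+4+2=9$.

\section{Conclusion and future directions}\label{sec:concl}

The step-$n$ log-PDE method needs about $d^{\lfloor n/2\rfloor}$ unknowns. Nonlinear equations save none of them, and regular approximate equations with the same rate save at most a constant factor.

These results count the functions that must be propagated and stored. They make no claim about running time, since the coefficients still involve all coordinates of the log-signatures. Theorem~\ref{thm:approx} concerns one fixed regular system on uniform partitions, and does not cover adaptive or randomised schemes. We expect the formula in Theorem~\ref{thm:rank}(ii) to hold for all $d\ge2$, but without \eqref{eq:large} we have proved it only up to an absolute constant, and our constant is very small.

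\begin{thebibliography}{99}\small
\bibitem{BR} C.~Bayer and M.~Redmann, \emph{Dimension reduction for path signatures}, arXiv:2412.14723 (2024).
\bibitem{BFPP} C.~Bellingeri, P.~K. Friz, S.~Paycha and R.~Prei{\ss}, \emph{Smooth rough paths, their geometry and algebraic renormalization}, Vietnam J. Math., 50 (2022), pp.~719--761.
\bibitem{CCIT} T.~Cass, D.~Crisan, A.~Iannucci and W.~F. Turner, \emph{Signature kernel and Schwinger--Dyson kernel equations as two-parameter rough differential equations}, arXiv:2605.08844 (2026).
\bibitem{CPP} T.~Cass, F.~Piatti and J.~Pei, \emph{Numerical schemes for signature kernels}, arXiv:2502.08470 (2025).
\bibitem{Flanders} H.~Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp.~10--16.
\bibitem{Fliess74} M.~Fliess, \emph{Matrices de Hankel}, J. Math. Pures Appl., 53 (1974), pp.~197--222.
\bibitem{Fliess83} M.~Fliess, \emph{R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives}, Invent. Math., 71 (1983), pp.~521--537.
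\bibitem{FH} P.~K. Friz and P.~P. Hager, \emph{Expected signature kernels for rough paths}, arXiv:2509.07893, version of October 2026.
\bibitem{FV} P.~K. Friz and N.~B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{GS} F.~Galuppi and P.~Santarsiero, \emph{Rank and symmetries of signature tensors}, arXiv:2407.20405 (2024).
\bibitem{KO} F.~J. Kir\'aly and H.~Oberhauser, \emph{Kernels for sequentially ordered data}, J. Mach. Learn. Res., 20 (2019).
\bibitem{LLS} M.~Lemercier, T.~Lyons and C.~Salvi, \emph{Log-PDE methods for rough signature kernels}, SIAM J. Numer. Anal., 64 (2026), pp.~1095--1125; arXiv:2404.02926.
\bibitem{Lyons} T.~J. Lyons, \emph{Differential equations driven by rough signals}, Rev. Mat. Iberoamericana, 14 (1998), pp.~215--310.
\bibitem{Nisan} N.~Nisan, \emph{Lower bounds for non-commutative computation}, in Proc. 23rd ACM STOC, 1991, pp.~410--418.
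\bibitem{Reut} C.~Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.
\bibitem{Roesser} R.~P. Roesser, \emph{A discrete state-space model for linear image processing}, IEEE Trans. Automat. Control, 20 (1975), pp.~1--10.
\bibitem{SCFLY} C.~Salvi, T.~Cass, J.~Foster, T.~Lyons and W.~Yang, \emph{The signature kernel is the solution of a Goursat PDE}, SIAM J. Math. Data Sci., 3 (2021), pp.~873--899.
\bibitem{Seiler} W.~M. Seiler, \emph{Involution}, Springer, 2010.
\end{thebibliography}

\appendix

\section{Reduced system proofs}\label{app:reduced}

\begin{proof}[Proof of Theorem~\ref{thm:reduced}]
Define $\varphi(a)=\ip{Xa}{Y}$ and $\psi(b)=\ip X{Yb}$ on all of $T(V)$. We claim that
\begin{equation}\label{eq:key}
\ip{Xa}{Yb}=\varphi\big((R_b^*a)_+\big)+\psi\big(R_a^*b\big).
\end{equation}
By bilinearity we may assume that $a$ and $b$ are words. Cancel their last letters repeatedly, using $\ip{Ae_i}{Be_j}=\delta_{ij}\ip AB$. If $a=cb$ with $c\ne\one$, both sides of \eqref{eq:key} equal $\varphi(c)$. If $b=ca$, both equal $\psi(c)$. Otherwise both vanish.

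Since $\partial_t\varphi(a)=\ip{Xa}{Yy_t}$ and $\partial_s\psi(b)=\ip{Xx_s}{Yb}$, the equations \eqref{eq:reduced} hold for all $a,b$. The boundary values hold for all $b$ and all $a$ without constant term.

The spaces $P(x)$ and $P_-(y)$ are stable under every $R_w^*$. Also $R_a^*y\in P_-(y)$ whenever $a$ has no constant term. Hence the system closes on $P_+(x_s)$ and $P_-(y_t)$. Its integral form is linear with bounded coefficients. It is thus a contraction for the norm $\sup e^{-\theta(s+t)}(|\varphi|+|\psi|)$ when $\theta$ is large, which gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Write $g_\iota(x)$ for the $\sigma_n+1$ members of the indexed family \eqref{eq:family}, and let $v$ be a word. The map $R_v^*$ sends a short word to a short word or to zero. It sends $R_w^*x$ to $R^*_{vw}x$. This is a member of the family if $|vw|<\lceil n/2\rceil$, and otherwise
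\[
R_{vw}^*x=\sum_{|u|\le\lfloor n/2\rfloor}\ip x{uvw}\,u .
\]
These rules express $R_v^*g_\iota(x)$ in terms of the family, with coefficients affine in $x$. For $v\ne\one$ they never use the member $R_\one^*x$. In particular the span of the family contains $P(x)$, so $r(x)\le\sigma_n$.

Take as unknowns the numbers $\varphi(g_\iota(x_s)_+)$, omitting the member $\one$, and the numbers $\psi(g_\iota(y_t))$, omitting the member $R_\one^*y_t$. There are $\sigma_n$ of each. In \eqref{eq:reduced}, expand every subscript of $R^*$ into words and apply the rules. This gives a closed linear system whose coefficients are affine in each of $x_s$ and $y_t$. The previous proof shows that the unknowns solve its integral form and that the bounded solution is unique. It uses only that $x$ and $y$ are bounded and measurable.
\end{proof}

\section{Lower bound proofs}\label{app:lower}

By symmetry it suffices to bound $\alpha$. We drive the system in the $s$-direction by two letters followed by $x$, and expand in the three durations to orders $K$, $K$ and $M$, with $K\gg M\gg1$. The Taylor coefficients solve an ODE in $t$ of dimension about $\alpha(x)K^2M$. The two letters serve as a marker, which makes about $r(x)K^2M$ functionals independent on $\Lie$.

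\subsection{Taylor coefficients of a Goursat system}

Fix two lists of values, with durations $\epsilon_1,\epsilon_2,\dots$ and $\tau_1,\tau_2,\dots$, and rescale each cell to the unit square. Then \eqref{eq:system} becomes a fixed point equation for continuous functions, in which every integral is multiplied by a duration. At zero durations the fixed point map is constant. By the implicit function theorem, there is a solution that is smooth in the durations near $0$. For a regular system it is jointly smooth in the durations and the values. Bounded solutions are unique, by the weighted norm used above.

Let $\varphi_{\mu\nu},\psi_{\mu\nu},z_{\mu\nu}$ be the values at the upper right corner of the cell $(\mu,\nu)$. They are smooth functions of $\epsilon_1,\dots,\epsilon_\mu,\tau_1,\dots,\tau_\nu$. An interior point of a cell is such a corner for shorter durations, so
\begin{equation}\label{eq:corner}
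\begin{aligned}
\partial_{\tau_\nu}\varphi_{\mu\nu}&=F_{x_\mu,y_\nu}(\varphi_{\mu\nu},\psi_{\mu\nu},z_{\mu\nu}),&\qquad\varphi_{\mu\nu}|_{\tau_\nu=0}&=\varphi_{\mu,\nu-1},\\
\partial_{\epsilon_\mu}\psi_{\mu\nu}&=G_{x_\mu,y_\nu}(\varphi_{\mu\nu},\psi_{\mu\nu},z_{\mu\nu}),&\psi_{\mu\nu}|_{\epsilon_\mu=0}&=\psi_{\mu-1,\nu},
\end{aligned}
\end{equation}
where $\varphi_{\mu0}=\varphi^0_{x_\mu}(z_{\mu0})$ and $\psi_{0\nu}=\psi^0_{y_\nu}(z_{0\nu})$.

Now fix values $x_1,x_2,x_3$ and let $\Gamma=\{0,\dots,K-1\}^2\times\{0,\dots,M-1\}$. For a word $w=w_1\cdots w_h$, let $\tilde f_w(\epsilon,\tau)$ be the output at the last corner for the lists $(x_1,x_2,x_3)$ and $(w_1,\dots,w_h,e_1)$. The final letter only serves to fix the output map. For $\gamma\in\Gamma$ put
\[
c_\gamma(w)=\partial_\epsilon^\gamma\,\partial_{\tau_1}\cdots\partial_{\tau_h}\tilde f_w(0,0),
\]
and extend $c_\gamma$ linearly to $T(V)$. The true kernel at this corner is
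$\ip{e^{\epsilon_1x_1}e^{\epsilon_2x_2}e^{\epsilon_3x_3}}{e^{\tau_1w_1}\cdots e^{\tau_hw_h}e^{\tau_{h+1}e_1}}$. Hence an exact system has
\begin{equation}\label{eq:true}
c_{(i,j,m)}(w)=\ip{x_1^ix_2^jx_3^m}{w}.
\end{equation}

\begin{lemma}\label{lem:jets}
For any Goursat system, the functionals $\ell\mapsto c_\gamma(\ell w)$ on $\Lie$, where $\gamma\in\Gamma$ and $w$ is a word, span a space of dimension at most
\[
D=1+\dim T^{m_0}(V)+\alpha(x_1)K+\alpha(x_2)K^2+\alpha(x_3)K^2M .
\]
\end{lemma}

\begin{proof}
Let $J_\nu\in\R^D$ consist of $t=\tau_1+\dots+\tau_\nu$, of $\pi_{\le m_0}Y_t$, and of the derivatives $\partial^\gamma_\epsilon\varphi_{\mu\nu}|_{\epsilon=0}$. Here $\mu=1,2,3$, and $\gamma\in\Gamma$ is supported on the first $\mu$ coordinates.

We claim that the corresponding derivatives of $\psi_{\mu\nu}$ are smooth functions of $J_\nu$, and that these functions depend on the second list only through the letter $y_\nu$. This is clear for $\psi_{0\nu}$ and for the derivatives of $z_{\mu\nu}$. If $\gamma_\mu=0$, then $\partial^\gamma_\epsilon\psi_{\mu\nu}=\partial^\gamma_\epsilon\psi_{\mu-1,\nu}$ at $\epsilon=0$. If $\gamma_\mu>0$, the second line of \eqref{eq:corner} and the chain rule express $\partial_\epsilon^\gamma\psi_{\mu\nu}$ through derivatives of $\varphi_{\mu\nu},\psi_{\mu\nu},z_{\mu\nu}$ of orders $\gamma'\le\gamma$ with $\gamma'_\mu<\gamma_\mu$. The claim follows by induction.

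Differentiate the first line of \eqref{eq:corner} in $\epsilon$. By the claim, there are smooth vector fields $W_e$ on $\R^D$, one for each letter $e$, with
\[
\partial_{\tau_\nu}J_\nu=W_{y_\nu}(J_\nu),\qquad J_\nu|_{\tau_\nu=0}=J_{\nu-1}.
\]
The point $J_0$ does not depend on $w$. Likewise there are smooth functions $\Theta_\gamma$, independent of $w$, such that $\partial_\epsilon^\gamma\tilde f_w=\Theta_\gamma(J_h)$ when $\epsilon=0$ and $\tau_{h+1}=0$. Differentiating in $\tau_h,\dots,\tau_1$ gives $c_\gamma(w)=(W_w\Theta_\gamma)(J_0)$, where $W_w=W_{w_1}\cdots W_{w_h}$.

The map $w\mapsto W_w$ extends to an algebra homomorphism into the differential operators, and it sends $\Lie$ to vector fields. Therefore, as in \cite{Fliess83},
\[
c_\gamma(\ell w)=d(W_w\Theta_\gamma)(J_0)\cdot W_\ell(J_0),\qquad \ell\in\Lie.
\]
All the functionals thus factor through the linear map $\ell\mapsto W_\ell(J_0)\in\R^D$.
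\end{proof}

\subsection{Independence on the free Lie algebra}

Order the words by length and then lexicographically. The \emph{leading word} of a non-zero polynomial is its largest word. Leading words multiply, and every finite-dimensional subspace of $T(V)$ has a basis with distinct leading words. The \emph{multidegree} of a word records how often each letter occurs, and $\Lie$ is graded by multidegree.

For non-empty words $u=u_1\cdots u_k$ and $v=v_1\cdots v_l$ with no common letter, put
\begin{equation}\label{eq:bracket}
[u\,|\,v]=\mathrm{ad}_{u_1}\cdots\mathrm{ad}_{u_{k-1}}\big[\cdots[[u_k,v_1],v_2],\dots,v_l\big]\in\Lie .
\end{equation}
In its expansion, the only term in which all letters of $u$ precede all letters of $v$ is $uv$, with coefficient $1$.

\begin{lemma}\label{lem:marker}
Let $\la\ne\lb$ be letters. Let $g_1,\dots,g_\kappa\in T^L(V)$ have distinct non-empty leading words, none of which begins with $\lb$. Then the polynomials $\la^i\lb^jg_\iota$, for $i,j>2L$ and $1\le\iota\le\kappa$, are linearly independent as functionals on $\Lie$.
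\end{lemma}

\begin{proof}
Suppose that a non-trivial combination $q$ is orthogonal to $\Lie$. The given polynomials have distinct leading words. So $q$ contains a word $\la^i\lb^jw$ in which $w$ begins with a letter other than $\lb$. Replace $q$ by its component of the same multidegree as this word. It is still orthogonal to $\Lie$. Write $q=\sum_{i'>2L}\la^{i'}q_{i'}$, where all words of $q_{i'}$ have the form $\lb^{j'}w'$ with $j'>2L$ and $|w'|\le L$. Then $q_i\ne0$, and each word of $q_i$ has at least one and at most $L$ letters other than $\lb$.

\emph{Step 1: $L^*_{\lb^h}q_i\perp\Lie$ for $1\le h\le L$.} Let $\ell\in\Lie$ have the multidegree of $L^*_{\lb^h}q_i$, and put $\ell'=[\la^i\,|\,\lb^h]$. The degree of $\ell$ exceeds $L$, and $\la$ occurs in it at most $L$ times. Every word of $q$ begins with $\la^{L+1}$, so $\ip q{\ell\ell'}=0$. Next, since $\deg\ell>L$, the prefix of length $i+h$ of a word $\la^{i'}\lb^{j'}w'$ of $q$ does not reach $w'$. This prefix has the multidegree of $\ell'$ only if $i'=i$, and then it equals $\la^i\lb^h$. Therefore
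\[
0=\ip q{[\ell',\ell]}=\ip q{\ell'\ell}=\ip{q_i}{\lb^h\ell}.
\]

\emph{Step 2: removing final letters $\lb$.} For any $g$ we have $\ip g{[\lb,\ell]}=\ip{L_\lb^*g-R_\lb^*g}{\ell}$. So if $g$ and $L_\lb^*g$ are orthogonal to $\Lie$, then so is $R_\lb^*g$. Left and right adjoints commute. By Step 1 and induction on $m$,
\[
L^*_{\lb^h}R^*_{\lb^m}q_i\perp\Lie\qquad\text{for }h\ge1,\ h+m\le L .
\]
Let $m\le L-1$ be the largest number of final letters $\lb$ in a word of $q_i$. Then $g=L_\lb^*R^*_{\lb^m}q_i$ is non-zero and orthogonal to $\Lie$.

\emph{Step 3.} Each word of $g$ consists of at least $2L$ letters $\lb$ followed by at most $L$ further letters, and it does not end with $\lb$. Order the alphabet with $\lb$ first. Such a word is lexicographically smaller than all its proper suffixes, so it is a Lyndon word. For each Lyndon word $u$ there is a Lie polynomial equal to $u$ plus a combination of larger words of the same length \cite[Thm.~5.1]{Reut}. Pairing $g$ with this polynomial, for the largest word $u$ of $g$, gives a non-zero number. This is a contradiction.
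\end{proof}

We also use the following observation. For a letter $e$,
$R_e^*(gb)=g\,R_e^*b+\ip b\one R_e^*g$. Consequently:
\begin{equation}\label{eq:stable}
\text{if a subspace $Q\ni g$ is stable under all $R_e^*$, then so is }\{b:gb\in Q\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a letter $\lb$ with which the leading word of $x$ does not begin, and a letter $\la\ne\lb$. Take $(x_1,x_2,x_3)=(\la,\lb,x)$ and
\[
Q=\Span\{R_w^*(\la^i\lb^jx^m):(i,j,m)\in\Gamma,\ w\text{ a word}\}.
\]
By \eqref{eq:true} and Lemma~\ref{lem:jets}, $Q$ gives at most $D$ independent functionals on $\Lie$.

By \eqref{eq:stable}, $Q$ contains $\la^i\lb^jx^mP(x)$ for $i,j<K$ and $m\le M-2$. Choose a basis $b_1,\dots,b_{r(x)}$ of $P_-(x)$ with distinct leading words. Each $b_\iota$ has degree less than $\deg x$. So the polynomials $x^mb_\iota$, $1\le m\le M-2$, have distinct leading words, and none of these begins with $\lb$. Lemma~\ref{lem:marker} with $L=nM$ gives, for $K>2nM$,
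\[
(K-2nM-1)^2(M-2)\,r(x)\le D .
\]
Divide by $K^2$ and let $K\to\infty$ to get $(M-2)\,r(x)\le\alpha(\lb)+M\alpha(x)$. Now divide by $M$ and let $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Choose $\eta\in\Lie_n$ with $r(\eta)=r_n$, and a basis of $P_-(\eta)$ with distinct leading words. One basis element can be taken to be $b_0=\one$. Some letter $\la$ begins at most a fraction $1/d$ of the other $r_n-1$ leading words. Discard the corresponding elements and call the rest $b_1,\dots,b_\kappa$, so that $\kappa\ge(1-1/d)(r_n-1)$. Fix a letter $\lb\ne\la$. We show that $\alpha\ge\kappa$.

Let $n'$ be the degree of the system. Let $\tilde f^\lambda_w$ and $c^\lambda_\gamma$ be defined as above for the list $(\la,\lb,\pi_{\le n'}(\la+\lambda\eta))$. Let $f_w^\lambda$ be the true kernel for the list $(\la,\lb,\la+\lambda\eta)$. Both $\tilde f^\lambda_w$ and $f^\lambda_w$ are smooth in $(\epsilon,\tau,\lambda)$ near $0$.

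\medskip\noindent\emph{Step 1: test paths.} Fix $w$ and small positive rational durations. Let $N$ run through the multiples of their common denominator. Put $h=1/N$, $\lambda_N=\min\{1,N^{1-n/p}\}$ and $\lambda=\theta\lambda_N$, with a small fixed $\theta\in(0,1]$. Then
\begin{equation}\label{eq:scale}
u\lambda\le u^{n/p}\qquad\text{for }h\le u\le1 .
\end{equation}
Fix an integer $n''\ge\max\{n,n',p\}$. We use Chow's theorem and the equivalence of homogeneous norms \cite[Ch.~7]{FV}. They say that for $\ell\in\Lie^{n''}$, the least length of a path with truncated signature $\pi_{\le n''}e^\ell$ is attained and is comparable to $\max_j\|\ell^j\|^{1/j}$, where $\ell^j$ is the component of degree $j$. Take $\ell=h(\la+\lambda\eta)$. By \eqref{eq:scale} we obtain a path $\zeta$ on $[0,h]$, of constant speed and length $O(h^{1/p})$, whose signature agrees with $e^\ell$ up to level $n''$.

Let $\mathbb X$ move with velocity $\la$ for time $\epsilon_1$ and with velocity $\lb$ for time $\epsilon_2$. Let it then run through $N\epsilon_3$ copies of $\zeta$, and stop. Let $\mathbb Y$ move with velocities given by the letters of $we_1$ for the times $\tau_\nu$, and stop. On the rectangle before the stopping times, the drivers built from $\mathbb X,\mathbb Y$ are exactly those that define $\tilde f_w^\lambda$.

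These paths are controlled by $\Lambda(t-s)$ with $\Lambda$ independent of $N$. Indeed, a part of $\zeta$ of duration $u\le h$ has length $O(uh^{1/p-1})=O(u^{1/p})$. Consecutive copies of total duration $u$ have truncated signature $\pi_{\le n''}e^{u(\la+\lambda\eta)}$, whose homogeneous norm is $O(u^{1/p})$ by \eqref{eq:scale}. Any interval splits into a bounded number of such pieces and of linear pieces.

The levels above $n''$ of $S(\zeta)$ have total norm $O(h^{(n''+1)/p})$, by factorial decay. The same holds for $e^\ell$, which is the dilation by $h^{1/p}$ of a series of bounded norm. So $\|S(\zeta)-e^\ell\|_1=O(h^{(n''+1)/p})$, and both series have norm $1+O(h)$. Telescoping over at most $N$ copies shows that the kernel of $\mathbb X$ and $\mathbb Y$ is $f^\lambda_w+O(h^{(n''+1)/p-1})=f_w^\lambda+o(\lambda_N)$. The hypothesis now gives
\[
\tilde f_w^{\theta\lambda_N}(\epsilon,\tau)-f_w^{\theta\lambda_N}(\epsilon,\tau)=o(\lambda_N).
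\]
If $n>p$, then $\lambda_N\to0$. If $n\le p$, then $\lambda_N=1$ and the two functions agree for every small $\theta>0$. In both cases $\tilde f_w^\lambda-f_w^\lambda$ and its $\lambda$-derivative vanish at $\lambda=0$. By continuity this holds for all small non-negative durations. Differentiating in the durations, we find that for each $w$
\begin{equation}\label{eq:first}
c^\lambda_{(i,j,m)}(w)=\ip{\la^i\lb^j\la^m}{w}+\lambda\ip{\la^i\lb^jg_m}{w}+O(\lambda^2),
\qquad g_m=\sum_{m'=0}^{m-1}\la^{m'}\eta\,\la^{m-1-m'} .
\end{equation}

\medskip\noindent\emph{Step 2: counting.} Let $Q_0$ be the span of the words $\la^i\lb^j\la^m$, and $Q_1$ the span of all $R_w^*(\la^i\lb^jg_m)$, where $(i,j,m)\in\Gamma$. Both spaces are stable under all $R_e^*$, and $\dim Q_0\le K^2M$. For $\ell\in\Lie\cap Q_0^\perp$, equation \eqref{eq:first} gives
\[
\lambda^{-1}c^\lambda_{(i,j,m)}(\ell w)\longrightarrow\ip{R_w^*(\la^i\lb^jg_m)}{\ell}\qquad(\lambda\to0).
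\]
By Lemma~\ref{lem:jets}, all minors of order $D+1$ of the matrix on the left vanish, and $D$ does not depend on $\lambda$. The same is then true in the limit. So $Q_1$ gives at most $D$ independent functionals on $\Lie\cap Q_0^\perp$. Hence $Q=Q_0+Q_1$ gives at most $D+K^2M$ on $\Lie$.

Let $u=\la^i\lb^j$ with $i,j<K$, and let $1\le m\le M-2$. From $g_{m+1}=\la^m\eta+g_m\la$ we get, for each letter $e$,
\[
u\la^mR_e^*\eta=R_e^*(ug_{m+1})-\ip e\la\,ug_m\in Q .
\]
Also $u\la^m\in Q$, so \eqref{eq:stable} gives $u\la^mP_-(\eta)\subset Q$. The polynomials $\la^mb_\iota$, $0\le\iota\le\kappa$, have distinct leading words, all beginning with $\la$. Lemma~\ref{lem:marker} with $L=nM$ gives
\[
(K-2nM-1)^2(M-2)(\kappa+1)\le D+K^2M .
\]
Letting $K\to\infty$ and then $M\to\infty$, as before, yields $\kappa+1\le\alpha+1$. \qed

\section{The prefix rank of Lie polynomials}\label{app:rank}

We use three standard facts from \cite{Reut}. Reversal of words acts on $\Lie_n$ as $(-1)^{n-1}$. The shuffle algebra has no zero divisors. By Witt's formula, $n\dim\Lie_n$ is the number of words of length $n$ that are not proper powers, so $\dim\Lie_n\ge d^n/(2n)$. We also use that, for homogeneous $a,b,\ell$ with $\deg\ell\le\min\{\deg a,\deg b\}$,
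\begin{equation}\label{eq:peel}
\ip{ab}{[\ell,x]}=\ip{(L_\ell^*a)\,b-a\,(R_\ell^*b)}{x}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rank}(i)}

Call two subspaces $A\subset V^{\otimes k}$ and $B\subset V^{\otimes l}$ a \emph{null pair} if $ab\perp\Lie$ for all $a\in A$ and $b\in B$. The pair is \emph{balanced} if $k,l\ge1$ and $l/2\le k\le2l$. Its \emph{defect} is
\[
\delta(A,B)=d^{-k}\codim A+d^{-l}\codim B .
\]

\begin{lemma}\label{lem:null}
There is an absolute constant $c_0>0$ such that every balanced null pair has defect at least $\max\{c_0,\frac1{2(k+l)}\}$.
\end{lemma}

\begin{proof}
Put $n=k+l$. Since $A\otimes B\perp\Lie_n$,
\[
\delta(A,B)\ge1-d^{-n}\dim A\dim B\ge d^{-n}\dim\Lie_n\ge\frac1{2n}.
\]
Let $\delta_n$ be the least defect of a balanced null pair with $k+l\le n$, so that $\frac1{2n}\le\delta_n\le1$. We show that $\delta_n$ decreases very slowly, by shortening a given pair.

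Let $n=k+l$ be large. By reversal we may assume $k\ge l$. Put $i=\lceil n^{1/3}\rceil$ and $m=\lfloor n/4\rfloor$. The right ideal $I=\sum_{j\ge i}\Lie_jT(V)$ is two-sided, because $e\ell=\ell e+[e,\ell]$. Cut the words of length $m$ into blocks of length $i$, and take each block modulo $\Lie_i$. This shows that the part $I_m$ of degree $m$ satisfies
\[
d^{-m}\codim I_m\le\varepsilon_n:=\Big(1-\frac1{2i}\Big)^{\lfloor m/i\rfloor}.
\]
For $i\le j\le m$ we have $I_j=I_{j-1}V+\Lie_j$. Choose elements of $\Lie_j$ that form a basis of a complement of $I_{j-1}V$ in $I_j$, and let $\mathcal G$ be the set of all elements so chosen. Then
\[
I_mV^{\otimes(k-m)}=\bigoplus_{\ell\in\mathcal G}\ell\,V^{\otimes(k-\deg\ell)},
\qquad\text{so}\qquad\sum_{\ell\in\mathcal G}d^{k-\deg\ell}\ge(1-\varepsilon_n)d^k .
\]
The codimension of $L_\ell^*A$ equals $\dim(A^\perp\cap\ell\,V^{\otimes(k-\deg\ell)})$. Since the sum above is direct, these codimensions add up to at most $\codim A$. So some $\ell\in\mathcal G$, of degree $j\in[i,m]$, satisfies
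\[
d^{-(k-j)}\codim L_\ell^*A\le(1-\varepsilon_n)^{-1}d^{-k}\codim A .
\]
Note that $j\le n/4\le l$. Put $B'=B\cap\ker R_\ell^*$, so that $\codim B'\le\codim B+d^{l-j}$. By \eqref{eq:peel}, $(L_\ell^*A,B')$ is a null pair. It is balanced, since $k-j\ge(3k-l)/4\ge l/2$. Hence $\delta_{n-1}\le(1-\varepsilon_n)^{-1}\delta(A,B)+2^{-i}$, and therefore
\[
\delta_n\ge\delta_{n-1}-\varepsilon_n-2^{-i}.
\]
The loss $\varepsilon_n+2^{-i}$ is $O(\exp(-n^{1/3}/9))$ and does not depend on $d$. Its sum over $n>n_0$ is thus at most $1/(4n_0)$ for some absolute $n_0$. It follows that $\delta_n\ge\frac1{2n_0}-\frac1{4n_0}=:c_0$ for all $n$.
\end{proof}

Now let $k=\lfloor n/2\rfloor$, and let $x\in\Lie_n$ maximise $\varrho=\rank M_k(x)$. The left and right kernels of $M_k(x)$ form a null pair, by an argument of Flanders \cite{Flanders}. Indeed, choose bases in which $M_k(x)=\mathrm{diag}(I_\varrho,0)$. A non-zero entry in the lower right block of some $M_k(x')$, $x'\in\Lie_n$, would give a minor of order $\varrho+1$ of $M_k(x+\theta x')$ with non-zero linear term in $\theta$. This contradicts maximality.

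This null pair is balanced and has defect at most $2\varrho/d^k$. Lemma~\ref{lem:null} and \eqref{eq:flat} give $r_n\ge\varrho\ge\max\{\frac{c_0}2,\frac1{4n}\}d^k$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}(ii)}

We work over $\mathbb C$, with the bilinear pairing. This does not change maximal ranks, since the real points of $\Lie_n$ are Zariski dense. Let $k=\lfloor n/2\rfloor$ and $l=n-k$. For $a\in V^{\otimes k}$ put $\rho(a)=\dim L_a^*\Lie_n\le d^l$.

The function $\rho$ is lower semicontinuous. It is unchanged when $a$ is multiplied by a non-zero scalar, or when the letters are rescaled. By such rescalings, any $a\ne0$ can be made to converge to one of its non-zero components $a'$ of fixed multidegree, and then $\rho(a)\ge\rho(a')$.

\begin{lemma}\label{lem:rho}
Let $0\ne a\in V^{\otimes k}$ and $d>k$. Then $\rho(a)\ge(d-k)^l$. If $l=k$ and $a$ lies in the span $U$ of the strictly increasing words, then $\rho(a)\ge d^k-1$.
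\end{lemma}

\begin{proof}
We may assume that $a$ has a fixed multidegree. Let $u$ be a word of $a$. For every word $v$ of length $l$ in the letters absent from $u$, the bracket \eqref{eq:bracket} satisfies $L_a^*[u\,|\,v]=\ip au\,v$. This proves the first bound.

For the second we may assume, after relabelling, that $a=e_1\cdots e_k$. Put $\mathcal N_h=\{b\in V^{\otimes h}:ab\perp\Lie\}$, which is graded by multidegree. We show by induction that $\mathcal N_h=0$ for $h<k$ and that $\dim\mathcal N_k\le1$. This suffices, as $\rho(a)=d^k-\dim\mathcal N_k$.

Suppose first that $b\in V^{\otimes h}$ does not involve $e_k$, and let $\tilde b$ be its reversal. For a word $w=w_1\cdots w_m$ without $e_k$, expanding the brackets gives
\[
\ip{ab}{\mathrm{ad}_{w_1}\cdots\mathrm{ad}_{w_m}e_k}=(-1)^h\ip{(e_1\cdots e_{k-1})\shuffle\tilde b}{w}.
\]
If $b\ne0$, this is non-zero for some $w$. So every non-zero element of $\mathcal N_h$ involves $e_k$. In particular $\mathcal N_0=0$.

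Now let $1\le h\le k$, and let $0\ne b\in\mathcal N_h$ have a fixed multidegree. For $j\le h$ put $\ell_j=[\cdots[e_1,e_2],\dots,e_j]$ and $\mathcal S_j=\{\ell\in\Lie_j:\ip\ell{e_1\cdots e_j}=0\}$. Then $\Lie_j=\mathbb C\ell_j\oplus\mathcal S_j$. For $\ell\in\mathcal S_j$ we have $L_\ell^*a=0$, so \eqref{eq:peel} gives $R_\ell^*b\in\mathcal N_{h-j}=0$. By the Poincar\'e--Birkhoff--Witt theorem, $V^{\otimes h}$ is spanned by the products of the $\ell_j$ and by products that end with an element of some $\mathcal S_j$. So $b$ pairs non-trivially with a product of the $\ell_j$. Since $b$ involves $e_k$, this product must be $\ell_k$. Hence $h=k$ and $\ip b{\ell_k}\ne0$. Thus $\mathcal N_k$ lies in the multidegree of $\ell_k$, and pairing with $\ell_k$ is injective on it.
\end{proof}

Let $\nu$ be the dimension of the left kernel of $M_k(x)$ for generic $x\in\Lie_n$. The variety $\{(x,a)\in\Lie_n\times V^{\otimes k}:L_a^*x=0\}$ has dimension at least $\dim\Lie_n+\nu$. Its fibre over $a$ has dimension $\dim\Lie_n-\rho(a)$. In terms of the closed cones $C_j=\{a:\rho(a)\le j\}$, this gives
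\[
\nu\le\max_{j\ge0}\,(\dim C_j-j).
\]

If $n$ is odd, Lemma~\ref{lem:rho} and \eqref{eq:large} give $C_j=\{0\}$ for $j<d^k$. Hence $\nu=0$.

Let $n$ be even. For $j<(d-k)^k$ we have $C_j=\{0\}$. For $(d-k)^k\le j\le d^k-2$, the cone $C_j$ meets $U$ only at $0$, so $\dim C_j\le d^k-\binom dk\le j$ by \eqref{eq:large}. For $j\ge d^k-1$ we have $\dim C_j-j\le1$. Hence $\nu\le1$. By the reversal symmetry, $M_k(x)$ becomes skew-symmetric when its column words are reversed. Its rank is therefore even. So $\nu=0$ for even $d$, and $\nu=1$ for odd $d$.

Take such a generic $x$ and let $j<k$. If $a\ne0$ were in the left kernel of $M_j(x)$, the left kernel of $M_k(x)$ would contain $aV^{\otimes(k-j)}$, which has dimension at least $2$. So $M_j(x)$ has rank $d^j$. By reversal, $\rank M_{n-j}(x)=\rank M_j(x)$ for all $j$. Now \eqref{eq:flat} gives $r(x)=\sigma_n-\nu$.

Theorem~\ref{thm:regular} gives $r\le\sigma_n$ on $\Lie^n$. It remains to improve this by one when $n=2k$ and $d$ is odd. Let $x\in\Lie^n$ have component $x^n$ in degree $n$. Modulo $T^{k-1}(V)$, the space $P(x)$ is spanned by the $R_w^*x$ with $|w|\le k$. Those with $|w|=k$ span a space of dimension $\rank M_k(x^n)\le d^k-1$. Hence $\dim P(x)\le2\sum_{j<k}d^j+d^k-1=\sigma_n$, that is, $r(x)\le\sigma_n-1$. \qed

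\end{document}
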